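\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\hQ}{\hat{\mathbb Q}}
\newcommand{\E}{\mathbb E}
\newcommand{\EQ}{\mathbb E^{\mathbb Q}}
\newcommand{\hE}{\hat{\mathbb E}}
\newcommand{\sE}{\mathsf E}
\newcommand{\M}{\mathcal M}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\bf The cost of random risk aversion for insurers with and without commitment under Heston's SV model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
This study asks how much an insurer loses by not knowing her risk aversion $\gamma$, and how much of the loss is caused by time consistency. As in the model of Kang, Gou and Huang, she chooses reinsurance and investment under Heston's stochastic volatility (SV) model to maximize an average of exponential certainty equivalents. We assume that price and volatility are not perfectly correlated and that $1/\gamma$ is non-constant with finite mean, and we exclude doubling strategies. The size of the problem is an explicit quantity $\Lambda$, which tends to infinity with the horizon or with the claim intensity. Every strategy that depends only on time and volatility, including the known equilibrium, loses at least a constant times $\Lambda$. With commitment, the minimal loss divided by $\sqrt\Lambda$ converges to the maximal covariance of $1/\gamma$ with a standard normal variable, whether or not this covariance is finite. For finitely many risk aversions, we find the precommitted value in closed form up to $o(1)$, including the effects of leverage and unhedgeable volatility, and we construct a strategy that attains this accuracy. For a density bounded above and below on a compact interval of $(0,\infty)$, we find the exact logarithmic correction.
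\end{abstract}

\section{Introduction}
Since Merton \cite{Merton}, most models of dynamic investment and reinsurance have taken the risk aversion as known. Desmettre and Steffensen \cite{DS} made it a random variable and averaged the certainty equivalents over its distribution. For exponential utility, this criterion is a monotone additive statistic in the sense of Mu et al.\ \cite{MPST}. It is time-inconsistent, and most subsequent work concerns equilibrium strategies. For example, Liang et al.\ \cite{LWX} and Cheng et al.\ \cite{CLWX} characterized the deterministic equilibria in the Black--Scholes market. Kang, Gou and Huang \cite{KGH} derived deterministic equilibrium reinsurance and investment strategies under Heston's model \cite{Heston}. He, Jiang and Xia studied the solvability of an infinite-dimensional Riccati equation for equilibria under Heston's model; see the account in \cite{CLWX}.

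Less is known about an agent who can commit to a plan. The closest work is by Xia \cite{Xia}, who considered a complete market, nonnegative wealth and risk aversion in a compact interval. He proved existence and uniqueness of the optimal payoff, characterized it by integral equations and gave an iterative method for solving them. For the different criterion of a weighted sum of power utilities, Guasoni et al.\ \cite{GKRX} showed that the least risk-averse type determines the long-run portfolio.

The equilibrium retention in \cite{KGH} is that of an insurer whose risk aversion is the mean of $\gamma$. This looks like an unavoidable compromise, since every value of $\gamma$ receives the same terminal wealth and nothing about $\gamma$ is ever observed. A natural question is therefore: how much does the insurer lose relative to one who is told $\gamma$ in advance, and how much of that loss is really unavoidable?

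We show that, for a long horizon or a large portfolio, almost none of it is. An exponential certainty equivalent is governed by the scenarios on which marginal utility concentrates. A committed insurer can assign different scenarios to different values of $\gamma$, and act optimally for each value on its own scenarios. The best assignment solves a transport problem between the law of $1/\gamma$ and the normal law. The difficulty is that the resulting convex payoff cannot be replicated under stochastic volatility, and that exponential utilities are sensitive to very rare hedging errors. We therefore replicate the payoff exactly on a modified state variable. The error is then mostly absorbed by a change of martingale measure, and the same measure gives the matching bound for all other strategies.

Under the assumptions of Sections 2 and 3, the contributions are as follows: (i) strategies driven by time and volatility alone have a loss at least linear in $\Lambda$ (Proposition \ref{p:bounds}); (ii) the sharp square-root law for the minimal loss holds for every distribution under which $1/\gamma$ is integrable (Theorem \ref{t:general}); (iii) for $n$ possible risk aversions, the precommitted problem in this incomplete market is solved up to a vanishing error (Theorem \ref{t:finite}); (iv) for a density bounded above and below on a compact interval, the next term is logarithmic with an explicit coefficient (Theorem \ref{t:density}).

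Several ingredients come from earlier work. Entropy duality is from \cite{Frittelli,Six}. The use of expected remaining variance as a clock is due to Al\`os \cite{Alos}, and third-derivative corrections are familiar from \cite{FPS}. The risk tolerance of our strategy approximates Bass's martingale \cite{Bass}, and large tolerances are handled by constant proportion portfolio insurance \cite{BP}. The maximal covariance with a normal variable also measures the value of private information in repeated games and insider trading \cite{MZ,DeMeyer,Back}. In those models one player knows the hidden parameter, whereas here nobody does.

Section 2 gives the model. Section 3 formulates the problem and states a replication theorem. Section 4 presents the main results, Section 5 illustrates them, and Section 6 concludes. The proofs are in the appendices.

\section{Model setting and assumptions}
We use the model of \cite{KGH}. A filtered probability space $(\Omega,\mathcal F,\mathbb F,\PP)$ satisfying the usual conditions carries independent $\mathbb F$-Brownian motions $W^0,W^1,W^3$ on $[0,T]$.

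\subsection{Surplus process}
Claims have intensity $\lambda_1$ and first two moments $\mu_1,\mu_2$. The safety loadings of the insurer and the reinsurer are $\eta_1\le\eta_2$, with $\eta_2>0$. Put $a=\lambda_1\mu_1$, $b=\sqrt{\lambda_1\mu_2}$ and $\eta=\eta_1-\eta_2$. Under the retention level $q_t\ge0$, the surplus has increments $a(\eta+\eta_2q_t)\,dt+bq_t\,dW^0_t$. The Sharpe ratio of the insurance business is $\lambda=a\eta_2/b$, so $\lambda^2$ is proportional to $\lambda_1$.

\subsection{Financial market}
The interest rate is $r>0$, and the risky asset follows
\[
dS_t=S_t\big[(r+\xi V_t)\,dt+\sqrt{V_t}\,dW^1_t\big],\qquad
dV_t=\kappa(\theta-V_t)\,dt+\sigma\sqrt{V_t}\,dW^2_t,\quad V_0=v_0>0.
\]
Here $\xi,\kappa,\theta,\sigma>0$, $2\kappa\theta>\sigma^2$, and $W^2=\rho W^1+\bar\rho W^3$ with $\bar\rho=\sqrt{1-\rho^2}$. We assume $|\rho|<1$.

\subsection{Wealth process}
A strategy is a pair $u=(q,\pi)$, where $\pi$ is the amount held in the risky asset. Let $B^0_t=W^0_t+\lambda t$ and $B^1_t=W^1_t+\xi\int_0^t\sqrt{V_s}\,ds$. The wealth $X^u$ and the gain $I^u$ are given by
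\[
e^{r(T-t)}X^u_t=x_0e^{rT}+a\eta\int_0^te^{r(T-s)}ds+I^u_t,\qquad
I^u_t=\int_0^te^{r(T-s)}\big(bq_s\,dB^0_s+\pi_s\sqrt{V_s}\,dB^1_s\big).
\]
Thus $X^u_T=\bar x+I^u_T$ for a constant $\bar x$ that does not depend on $u$.

\section{Problem formulation and replication theorem}
\begin{definition}
A strategy is admissible if it is adapted and continuous, $q\ge0$, $\E\int_0^T(q_t^2+\pi_t^2)\,dt<\infty$, and $\E\exp(\eps\sup_t(I^u_t)^-)<\infty$ for some $\eps>0$. The set of admissible strategies is denoted by $\Pi$.
\end{definition}

The last condition excludes doubling. It replaces the requirement in \cite{KGH} that the reward be finite, and it holds for all bounded strategies.

Let $\Gamma$ be the distribution of $\gamma$ on $(0,\infty)$. The reward at time $0$, and the value of an insurer who is told $\gamma$ before she acts, are
\[
J(u)=\int-\frac1\gamma\log\E\big[e^{-\gamma X^u_T}\big]\,d\Gamma(\gamma),\qquad
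J^{\rm inf}=\int\sup_{u\in\Pi}\Big(-\frac1\gamma\log\E\big[e^{-\gamma X^u_T}\big]\Big)\,d\Gamma(\gamma).
\]

\begin{definition}
The loss of $u\in\Pi$ is $R(u)=J^{\rm inf}-J(u)\in[0,\infty]$. The loss under commitment is $R^*=\inf_{u\in\Pi}R(u)$.
\end{definition}

Let $\zeta$ be an auxiliary standard normal variable, with density $\phi$, distribution function $\Phi$ and expectation $\sE$. We represent the risk tolerance as $\delta=1/\gamma=f(\zeta)$, with $f$ positive and nondecreasing. \emph{We assume throughout that $\sE\delta<\infty$.} By Proposition \ref{p:benchmark}, this says exactly that $J^{\rm inf}$ is finite.

We first recall the solution for known $\gamma$ (see \cite[Section 4.2]{KGH}). Put $\kappa_1=\kappa+\rho\sigma\xi$, $\bar k=(\kappa_1^2+\bar\rho^2\sigma^2\xi^2)^{1/2}$ and
\[
g(t)=-\frac{\xi^2(1-e^{-\bar k(T-t)})}{\bar k+\kappa_1+(\bar k-\kappa_1)e^{-\bar k(T-t)}},\qquad
\beta=\xi+\rho\sigma g,\qquad k=\kappa_1-\bar\rho^2\sigma^2g.
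\]
Then $g'=\frac12\xi^2+\kappa_1g-\frac12\bar\rho^2\sigma^2g^2$ and $g(T)=0$. Define
\[
u^\circ_t=e^{-r(T-t)}\big(\lambda/b,\ \beta(t)\big),\qquad G=I^{u^\circ},\qquad
H=\tfrac12\lambda^2T-g(0)v_0-\kappa\theta\int_0^Tg\,dt.
\]
The next proposition is the classical entropy duality in this model.

\begin{proposition}\label{p:benchmark}
The density $e^{H-G_T}$ defines a probability measure $\Q$. Under $\Q$, the processes $B^0$, $B^1$ and $B^3=W^3-\bar\rho\sigma\int_0^\cdot g\sqrt V\,dt$ are independent Brownian motions, and
\begin{equation}\label{e:VQ}
dV_t=(\kappa\theta-k(t)V_t)\,dt+\sigma\sqrt{V_t}\,dB^2_t,\qquad B^2=\rho B^1+\bar\rho B^3.
\end{equation}
For known $\gamma$, the strategy $u^\circ/\gamma$ is optimal. Moreover, $J^{\rm inf}=\bar x+H\sE\delta$ and
\begin{equation}\label{e:loss}
R(u)=\sE\,\ell(\delta,I^u_T),\qquad\text{where }\ \ell(d,I)=d\log\EQ e^{G_T-I/d}.
\end{equation}
\end{proposition}
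\begin{proof}See Appendix A.\end{proof}

Let $A(t)=\int_t^T\beta^2(s)e^{-\int_t^sk}\,ds$, and set
\[
\Sigma_t=\lambda^2(T-t)+A(t)V_t+\kappa\theta\int_t^TA\,ds,\qquad
N=\sigma\int_0^\cdot A\sqrt V\,dB^2,\qquad N^\perp=\bar\rho\sigma\int_0^\cdot A\sqrt V\,dB^3.
\]
Since $A'=kA-\beta^2$ and $d\langle G\rangle=(\lambda^2+\beta^2V)\,dt$, we have
\begin{equation}\label{e:clock}
d\Sigma=dN-d\langle G\rangle,\qquad\Sigma_T=0.
\end{equation}
Thus $\Sigma$ is the expected remaining variance of $G$ under $\Q$, and $N^\perp$ is its unhedgeable part. Far from maturity, the coefficients are described by
\[
\bar g=-\frac{\xi^2}{\bar k+\kappa_1},\quad\bar\beta=\xi+\rho\sigma\bar g,\quad
\bar A=\frac{\bar\beta^2}{\bar k},\quad\bar v=\frac{\kappa\theta}{\bar k},\quad\nu=\lambda^2+\bar\beta^2\bar v.
\]
We measure the size of the problem by
\[
\Lambda=\nu T.
\]

\noindent\textbf{Convention.} The financial parameters, $\Gamma$ and a number $\lambda_0>0$ are fixed. Limits are taken as $\Lambda\to\infty$, uniformly over $T\ge1$ and $\lambda\ge\lambda_0$. This covers both a long horizon and a large portfolio. Constants $C$ do not depend on $T$ or $\lambda$.

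\medskip
Call $F\in C^\infty([0,\infty)\times\mathbb R)$, with arguments $(s,y)$, \emph{regular} if $F_y$ is positive and bounded, and every partial derivative of positive order is bounded in absolute value by a multiple of $F_y$. In stochastic integrals, functions of $(s,y)$ are evaluated at $(\Sigma_t,Y_t)$.

\begin{theorem}[Replication theorem]\label{t:rep}
Let $F$ be regular and $\alpha=F_s/F_y$. The system
\begin{align}
dY&=dG-\alpha\,dN^\perp+\tfrac12\alpha^2d\langle N^\perp\rangle-dD,\qquad Y_0=D_0=0,\label{e:Y}\\
F_y\,dD&=(\tfrac12F_{yy}-F_s)\,d\langle G\rangle+F_{sy}\,d\langle G,N\rangle+\tfrac12F_{ss}\,d\langle N\rangle\nonumber\\
&\quad+(\tfrac12\alpha F_s+\tfrac12\alpha^2F_{yy}-\alpha F_{sy})\,d\langle N^\perp\rangle\label{e:D}
\end{align}
has a unique solution. The strategy
\begin{equation}\label{e:uF}
u^F_t=e^{-r(T-t)}\Big(\frac{a\eta_2}{b^2}F_y,\ \ \beta F_y+\rho\sigma AF_s\Big)
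\end{equation}
is bounded and admissible, and its gain is $F(\Sigma_t,Y_t)-F(\Sigma_0,0)$. The stochastic exponential $Z=\mathcal E(\int\alpha\,dN^\perp)$ defines a probability measure $d\hQ=Z_T\,d\Q$, under which $B^0,B^1$ remain Brownian motions. Finally, $G_T=Y_T+D_T+\log Z_T$, and for $d>0$,
\begin{equation}\label{e:ellF}
\ell(d,I^{u^F}_T)=F(\Sigma_0,0)+d\log\hE\exp\big(D_T+Y_T-F(0,Y_T)/d\big).
\end{equation}
\end{theorem}
\begin{proof}See Appendix B.\end{proof}

\begin{remark}
Since $F_y>0$, the state $Y_t$ is determined by time, wealth and variance. Hence $u^F$ is a feedback strategy in $(t,x,v)$. It uses the classical strategy with risk tolerance $F_y$, together with a hedge against changes in $\Sigma$.
\end{remark}

\section{Precommitted strategies and the cost of random risk aversion}
The largest covariance that a variable distributed as $\delta$ can have with a standard normal variable is
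\begin{equation}\label{e:M}
\M=\sE[\zeta f(\zeta)]=\int_0^\infty\phi\big(\Phi^{-1}(\bar p(x))\big)\,dx\in[0,\infty],\qquad\bar p(x)=\sE1_{\{\delta>x\}}.
\end{equation}
The second equality follows from $f=\int_0^\infty1_{\{f>x\}}dx$. The constant $\M$ vanishes only if $\gamma$ is constant, and it is finite if $\sE\delta^p<\infty$ for some $p>1$. We begin with two non-asymptotic bounds.

\begin{proposition}\label{p:bounds}
(i) If $u\in\Pi$ is adapted to the filtration of $V$, then, with $1/\infty=0$,
\[
R(u)\ge\frac12\Big(\sE\frac1\gamma-\frac1{\sE\gamma}\Big)\Big(\lambda^2T+\bar\rho^2\int_0^T\beta^2(t)\,\EQ V_t\,dt\Big).
\]
(ii) If $\delta$ is bounded, then $R^*\le\M\lambda\sqrt T+(H-\frac12\lambda^2T)\,\sE\delta$.
\end{proposition}
\begin{proof}See Appendix C.\end{proof}

Part (ii) uses reinsurance alone, so its bound is still linear in $T$. The next theorem uses both markets and is sharp.

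\begin{theorem}\label{t:general}
For every distribution on $(0,\infty)$ with $\sE[1/\gamma]<\infty$,
\[
\frac{R^*}{\Lambda}\to0\qquad\text{and}\qquad\frac{R^*}{\sqrt\Lambda}\to\M\in[0,\infty].
\]
\end{theorem}
\begin{proof}See Appendix D.\end{proof}

Since $H\ge\lambda^2T/2\ge\Lambda/C$, we obtain the following consequence.

\begin{corollary}
We have $(\sup_\Pi J-\bar x)/H\to\sE[1/\gamma]$. If $\gamma$ is not constant, then $R^*/R(u)\to0$ uniformly over all $u\in\Pi$ adapted to the filtration of $V$. This applies to the deterministic equilibrium of \cite{KGH} whenever it exists.
\end{corollary}

To first order, the committed insurer thus obtains the value associated with the harmonic mean of $\gamma$. That mean is familiar from syndicates whose members split a payoff \cite{Wilson}. Here it arises although no splitting is possible.

For the finer results, suppose that $\delta$ lies in a compact subset of $(0,\infty)$. Put
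\[
\chi_1=\frac{\rho\sigma\bar A\bar\beta\bar v}{2\nu},\qquad
\chi_2=\frac{(1-\rho^2)\sigma^2\bar A^2\bar v}{4\nu},\qquad L=\Lambda^{1/4},\qquad\Lambda_1=\Sigma_0+L.
\]
Let $\mathsf P_sw(y)=\sE\,w(y+\sqrt s\,\zeta)$ be the heat semigroup. For a convex function $\psi$ with slopes in a compact subset of $(0,\infty)$, define
\begin{equation}\label{e:F}
\Psi=\mathsf P_{s+L}\psi,\quad
\Theta=\mathsf P_{s+L}(\psi'\log\psi')-\Psi_y\log\Psi_y,\quad
F=\Psi+\chi_1(s+L)\Psi_{yyy}+\chi_2\Theta.
\end{equation}
This $F$ is regular for large $\Lambda$ (Lemma \ref{l:key}). We write $u^*$ for the strategy \eqref{e:uF} obtained from $\psi'(y)=f(y/\sqrt{\Lambda_1})$.

\subsection{Special case with $n$ possible risk aversions}
Let $\delta$ take the values $0<\delta_1<\dots<\delta_n$ with probabilities $p_i>0$, where $n\ge2$. For $i<n$, put $\Delta_i=\delta_{i+1}-\delta_i$ and $z_i^*=\Phi^{-1}(p_1+\dots+p_i)$.

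\begin{theorem}\label{t:finite}
For an $n$-point distribution, $R(u^*)-R^*\to0$ and
\begin{align}
R^*={}&\sqrt\Lambda\sum_{i<n}\Delta_i\phi(z_i^*)-\sum_{i\le n}p_i\delta_i\log\frac1{p_i}\nonumber\\
&+\chi_1\sum_{i<n}\Delta_iz_i^*\phi(z_i^*)+\chi_2\big(\sE[\delta\log\delta]-\sE\delta\,\log\sE\delta\big)+o(1).\label{e:main}
\end{align}
The precommitted value is $\sup_\Pi J=\bar x+H\sE\delta-R^*$.
\end{theorem}
\begin{proof}See Appendix E.\end{proof}

\begin{remark}
The first term is $\M\sqrt\Lambda$. The second is a Shannon entropy weighted by risk tolerance. The third is the effect of leverage, and it vanishes when $\rho=0$. The fourth is nonnegative and is the cost of unhedgeable volatility. The payoff $\psi$ consists of $\delta_1$ units of the classical gain and $n-1$ call options on it. In particular, the retention under $u^*$ reacts to investment results, unlike the equilibrium retention in \cite{KGH}.
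\end{remark}

\subsection{Special case with a continuum of risk aversions}
\begin{theorem}\label{t:density}
Suppose that $\gamma$ takes values in a compact interval of $(0,\infty)$, on which it has a density bounded above and bounded away from zero. Then $R(u^*)-R^*=o(\log\Lambda)$ and
\[
R^*=\M\sqrt\Lambda-\tfrac14\,\sE\delta\,\log\Lambda+o(\log\Lambda).
\]
\end{theorem}
\begin{proof}See Appendix E.\end{proof}

\section{Numerical illustrations}
We take from \cite{KGH} the values $\eta_2=0.5$, $\mu_1=0.1$, $\mu_2=0.2$, $\xi=7/15$, $\kappa=5$, $\theta=0.15^2$, $\sigma=0.25$ and $\rho=-0.5$. We also use their two distributions on $\gamma\in\{0.5,4\}$, with probabilities $(0.5,0.5)$ in case (I) and $(0.8,0.2)$ in case (II). We set $T=10$ and $v_0=\theta$, and we vary the claim intensity. Then $\lambda^2=0.0125\lambda_1$ and $H-\lambda^2T/2\approx0.025$. The constant $\M$ is about $0.698$ in case (I) and $0.490$ in case (II).

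\begin{center}
\begin{tabular}{ccrrrr}
\hline
Case&$\lambda_1$&Informed gain $H\sE\delta$&Equilibrium loss $\ge$&$R^*\le$&Expansion \eqref{e:main}\\
\hline
(I)&$10^2$&7.06&4.25&2.50&1.69\\
(I)&$10^3$&70.34&42.53&7.84&7.03\\
(I)&$10^4$&703.15&425.34&24.72&23.90\\
(II)&$10^2$&10.35&5.10&1.78&1.30\\
(II)&$10^3$&103.17&51.04&5.52&5.04\\
(II)&$10^4$&1031.29&510.41&17.37&16.88\\
\hline
\end{tabular}
\end{center}

The two bounds come from Proposition \ref{p:bounds}, keeping only the term $\lambda^2T$ in part (i). The last column omits the $o(1)$ term. With $10^4$ claims a year in case (I), the equilibrium gives up more than $60\%$ of the informed gain, while the committed insurer gives up less than $4\%$. For the value $\lambda_1=1$ used in \cite{KGH}, $\Lambda$ is too small for the expansion to be informative.

\section{Conclusions}
For long horizons or large portfolios, nearly all of the loss of the deterministic equilibrium can be avoided by commitment. When $\M$ is finite and positive, the unavoidable loss is asymptotic to $\M\sqrt\Lambda$. For finitely many risk aversions, stochastic volatility enters this loss, up to $o(1)$, only through $\nu$, $\chi_1$ and $\chi_2$.

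We have not determined the constant term for continuous distributions, nor an exact optimizer at a fixed horizon. It would also be of interest to replace the diffusion approximation by compound Poisson claims.

\section*{Appendices}
\appendix
\section{Proof of Proposition \ref{p:benchmark}}
We first collect estimates used throughout. The formula for $g$ gives $|g-\bar g|+|\beta-\bar\beta|+|k-\bar k|\le Ce^{-\bar k(T-t)}$. Hence $e^{-\int_t^sk}\le Ce^{-\bar k(s-t)}$ for $t\le s$. From $(A-\bar A)'=k(A-\bar A)+k\bar A-\beta^2$ we get $|A-\bar A|\le C(1+T-t)e^{-\bar k(T-t)}$. Therefore $g,\beta,k,A$ are uniformly bounded, and
\begin{equation}\label{e:coef}
\int_0^T\big(|\beta-\bar\beta|+|k-\bar k|+|A-\bar A|\big)dt\le C,\qquad
|\Sigma_0-\Lambda|\le C,\qquad T+H\le C\Lambda.
\end{equation}
For a continuous local martingale $M$ starting at $0$ and a random variable $U$, the Cauchy--Schwarz inequality and $\E\,\mathcal E(2M)_T\le1$ give, under any measure,
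\begin{equation}\label{e:CS}
\E e^{M_T+U}\le\big(\E e^{2\langle M\rangle_T+2U}\big)^{1/2}.
\end{equation}

\begin{lemma}\label{l:exp}
There is $\eps_0>0$, independent of $T$ and $\lambda$, with the following property. Under $\PP$, and under any measure for which \eqref{e:VQ} holds with $B^2$ a Brownian motion,
\[
\sup_{t\le T}\E e^{\eps_0V_t}\le C,\qquad\E\exp\Big(\int_0^ThV\,dt\Big)\le\exp\Big(C\int_0^Th\,dt\Big)
\]
for every continuous deterministic $h:[0,T]\to[0,\eps_0]$.
\end{lemma}
\begin{proof}
Under $\PP$, read $\kappa$ for both $k$ and $\bar k$. For $t_1\le T$ and $c\in[0,\eps_0]$, solve $w'=(k-\bar k/2)w-h$ on $[0,t_1]$ with $w(t_1)=c$. Then $0\le w\le C\eps_0$ and $w(0)+\int_0^{t_1}w\le C(c+\int_0^{t_1}h)$. Choose $\eps_0$ so that $\sigma^2w\le\bar k$. The positive process $\exp(\int_0^thV+w(t)V_t-\kappa\theta\int_0^tw)$ has relative drift $\frac12wV(\sigma^2w-\bar k)\le0$, so it is a supermartingale. Take $h=0$, $c=\eps_0$ for the first bound, and $c=0$, $t_1=T$ for the second.
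\end{proof}

By the first bound, Jensen's inequality and Novikov's condition on short intervals \cite[Corollary 3.5.14]{KS}, a Brownian stochastic exponential is a martingale whenever its integrand is bounded by a multiple of $\sqrt{1+V}$. It\^o's formula for $gV$ and the equation for $g$ give
\[
e^{H-G_T}=\mathcal E\Big(-\lambda W^0-\xi\int\sqrt V\,dW^1+\bar\rho\sigma\int g\sqrt V\,dW^3\Big)_T.
\]
Thus $\Q$ is a probability measure, and Girsanov's theorem gives the stated Brownian motions and \eqref{e:VQ}. In particular, $G$ is a square-integrable $\Q$-martingale.

\begin{lemma}\label{l:adm}
(i) The set $\Pi$ is closed under addition and contains all bounded, continuous, adapted strategies with $q\ge0$.

(ii) Let $d\hQ=Z_T\,d\Q$ be a probability measure with $0<Z_T\in L^2(\Q)$, under which $B^0,B^1$ are Brownian motions. For $u\in\Pi$, the gain $I^u_T$ is $\hQ$-integrable and $\hE I^u_T\le0$. If $w$ is a $[0,1]$-valued random variable with $\hE w=p>0$, then
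\begin{equation}\label{e:Jensen}
p\,\ell(d,I^u_T)\ge pd\log p+\hE\big[w\big(d\,(G_T-\log Z_T)-I^u_T\big)\big]\qquad(d>0).
\end{equation}
\end{lemma}
\begin{proof}
(i) Gains are linear in $u$, so the first claim follows from the Cauchy--Schwarz inequality. For bounded $u$, the quadratic variation of $I^u$ and the total variation of its $\PP$-drift are at most a multiple of $\int_0^T(1+V)\,dt$. Lemma \ref{l:exp}, \eqref{e:CS} and Doob's inequality then give an exponential moment of $\sup|I^u|$.

(ii) The relative entropy of $\hQ$ with respect to $\PP$ is $\EQ[Z_T(\log Z_T+H-G_T)]<\infty$. The inequality $xy\le e^x+y\log y$ gives $\hE\sup_t(I^u_t)^-<\infty$. The $\hQ$-local martingale $I^u$ is therefore a supermartingale. Finally,
\[
\EQ e^{G_T-I^u_T/d}\ge p\,\hE\big[(w/p)\,e^{G_T-\log Z_T-I^u_T/d}\big],
\]
and Jensen's inequality gives \eqref{e:Jensen}.
\end{proof}

The certainty equivalent of $X^u_T$ at $\gamma=1/d$ equals $\bar x+dH-\ell(d,I^u_T)$. Taking $Z_T=w=1$ in \eqref{e:Jensen} shows that $\ell(d,I^u_T)\ge0$, and equality holds for $u=d\,u^\circ$. This proves the proposition.\qed

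\section{Proof of Theorem \ref{t:rep}}
Substituting \eqref{e:D} into \eqref{e:Y} gives a scalar equation driven by continuous semimartingales. By regularity, its coefficients are bounded and uniformly Lipschitz in $y$. It therefore has a unique solution \cite[Chapter V]{Protter}. Since $\langle G,N^\perp\rangle=0$ and $\langle N,N^\perp\rangle=\langle N^\perp\rangle$, we have
\[
d\langle Y\rangle=d\langle G\rangle+\alpha^2d\langle N^\perp\rangle,\qquad
d\langle\Sigma,Y\rangle=d\langle G,N\rangle-\alpha\,d\langle N^\perp\rangle.
\]
Apply It\^o's formula with \eqref{e:clock}. The finite-variation terms cancel by \eqref{e:D}, and there remains
\[
dF(\Sigma,Y)=F_y\,dG+F_s(dN-dN^\perp)=\lambda F_y\,dB^0+(\beta F_y+\rho\sigma AF_s)\sqrt V\,dB^1.
\]
This is $dI^{u^F}$, and $u^F\in\Pi$ by Lemma \ref{l:adm}. The process $Z$ is a martingale because $\alpha$ is bounded, and the change of measure affects only the drift of $B^3$. Equation \eqref{e:Y} reads $G=Y+D+\log Z$. Inserting this into \eqref{e:loss} gives \eqref{e:ellF}.\qed

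\section{Proof of Proposition \ref{p:bounds}}
Write $(\tilde q,\tilde\pi)=e^{r(T-t)}(bq,\pi)$.

(i) By pathwise uniqueness for \eqref{e:VQ}, $V$ is adapted to the filtration of $B^2$. Also $B^1=\rho B^2+\bar\rho B^4$, where $B^0,B^2,B^4$ are independent $\Q$-Brownian motions. Given $B^2$, the variable $G_T-I^u_T/d$ is thus normal with variance
\[
U_d=\int_0^T\big[(\lambda-\tilde q/d)^2+\bar\rho^2(\beta-\tilde\pi/d)^2V\big]dt.
\]
Its unconditional mean is nonnegative by Lemma \ref{l:adm}. Conditioning on $B^2$ and then using Jensen's inequality gives $\ell(d,I^u_T)\ge\frac d2\EQ U_d$. Now average over $d=\delta$, and use $\sE[\delta(x-y/\delta)^2]\ge x^2(\sE\delta-1/\sE\gamma)$ for real $x,y$.

(ii) Put $\psi_0(x)=\int_0^xf$ and $c(z)=zf(z)-\psi_0(z)$. By convexity and \eqref{e:M},
\begin{equation}\label{e:tangent}
\psi_0(x)\ge f(z)x-c(z),\qquad\sE\psi_0(\zeta)+\sE c(\zeta)=\M.
\end{equation}
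Take $\pi=0$ and $\tilde q_t=\lambda\EQ[f(B^0_T/\sqrt T)\mid\mathcal F_t]$, which is bounded, positive and continuous. By It\^o's formula for the heat equation, the terminal gain is $I=\lambda\sqrt T\,[\psi_0(B^0_T/\sqrt T)-\sE\psi_0(\zeta)]$. Hence
\[
\ell(f(z),I)\le\lambda\sqrt T\,[\sE\psi_0(\zeta)+c(z)]+f(z)\log\EQ e^{G_T-\lambda B^0_T}.
\]
The logarithm equals $H-\lambda^2T/2$, because $\EQ e^{G_T}=e^H$ and $G-\lambda B^0$ is independent of $B^0$. Average over $z=\zeta$.\qed

\section{Proof of Theorem \ref{t:general}}
\emph{Step 1. Normal approximation.} Let $w$ be $1$-Lipschitz and $U(s,y)=\mathsf P_sw(y)$. Then $|U_{yyy}|\le C/s$ and $|U_{yyyy}|\le Cs^{-3/2}$. Apply It\^o's formula to $U(\Sigma_t+\lambda^2t,\,G_t-\lambda B^0_t)$, whose first argument is at least $\lambda^2T$. By the independence of $B^0$, its terminal mean is $\EQ w(G_T)$. Thus
\[
\big|\EQ w(G_T)-\sE w(\sqrt{\Sigma_0}\,\zeta)\big|
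=\Big|\EQ\int_0^T\big(\tfrac12U_{yyy}\,d\langle G,N\rangle+\tfrac18U_{yyyy}\,d\langle N\rangle\big)\Big|\le C.
\]
By the Kantorovich--Rubinstein formula and \eqref{e:coef}, the $1$-Wasserstein distance between the laws of $G_T$ and $\sqrt\Lambda\,\zeta$ is bounded. The law of $G_T$ is continuous. The quantile coupling therefore gives a function $\zeta'$ of $G_T$ that is standard normal under $\Q$ and satisfies $\EQ|G_T-\sqrt\Lambda\,\zeta'|\le C$.

\medskip
\emph{Step 2. Lower bound.} Divide $\mathbb R$ into $m\ge2$ intervals $E_i$ of normal probability $1/m$. Let $f_m(\zeta)$ and $\zeta_m$ be the conditional expectations of $f(\zeta)$ and $\zeta$ given the interval. For $z\in E_i$, use \eqref{e:Jensen} with $Z_T=1$, $d=f(z)$ and $w=1_{\{\zeta'\in E_i\}}$. Averaging over $z\in E_i$ and summing over $i$ gives $R(u)\ge\EQ[f_m(\zeta')G_T]-\sE\delta\log m$ for all $u\in\Pi$. Since $\sE[\zeta f_m(\zeta)]=\sE[\zeta_mf(\zeta)]$, Step 1 yields
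\begin{equation}\label{e:lower}
R^*\ge\sqrt\Lambda\,\sE[\zeta_mf(\zeta)]-\sE\delta\,\log m-C\|f_m\|_\infty.
\end{equation}
The bounded intervals have total length $2\Phi^{-1}(1-1/m)$. Each unbounded interval contributes at most $2\phi(\Phi^{-1}(1/m))$ to $\sE|\zeta-\zeta_m|$. Hence
\begin{equation}\label{e:quant}
\sE|\zeta-\zeta_m|\le C\sqrt{\log m}/m.
\end{equation}
Now $\sE[\zeta_mf(\zeta)]=\int_0^\infty\sE[\zeta_m1_{\{f(\zeta)>x\}}]\,dx$. The integrand is nonnegative, since $\zeta_m$ is a centred nondecreasing function of $\zeta$. It tends to $\phi(\Phi^{-1}(\bar p(x)))$ by \eqref{e:quant}. Let $\Lambda\to\infty$ and then $m\to\infty$ in \eqref{e:lower}. Fatou's lemma gives $\liminf R^*/\sqrt\Lambda\ge\M$.

\medskip
\emph{Step 3. Upper bound for bounded $\delta$.} Fix $\eps>0$ and let $\omega(x)=(2\eps)^{-1}\cosh^{-2}(x/\eps)$. This symmetric density satisfies $|\omega^{(j)}|\le C_{j,\eps}\,\omega$ and $\int|x|\omega\,dx\le\eps$. Hence $\psi_0\le\psi_0*\omega\le\psi_0+\eps\|f\|_\infty$. Take
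\[
F(s,y)=\sqrt{\Sigma_0}\ \sE(\psi_0*\omega)\big((y+\sqrt s\,\zeta)/\sqrt{\Sigma_0}\big).
\]
Then $F_s=\frac12F_{yy}$ and $|\partial_y^{j+1}F|\le C_{j,\eps}\Sigma_0^{-j/2}F_y$, so $F$ is regular. By \eqref{e:D},
\[
|D_T|+\int_0^T\alpha^2d\langle N^\perp\rangle\le\frac{C_\eps}{\Lambda}\int_0^TV\,dt.
\]
For large $\Lambda$, \eqref{e:CS} and Lemma \ref{l:exp} give $\hE e^{D_T}\le C_\eps$. By \eqref{e:ellF} and \eqref{e:tangent},
\[
\ell(f(z),I^{u^F}_T)\le\sqrt{\Sigma_0}\,\big(\sE\psi_0(\zeta)+\eps\|f\|_\infty+c(z)\big)+C_\eps f(z).
\]
Average over $z=\zeta$, let $\Lambda\to\infty$, and then let $\eps\to0$. This gives $\limsup R^*/\sqrt\Lambda\le\M$.

\medskip
\emph{Step 4. Subadditivity and a single layer.} Put $\ell(0,I)=\operatorname{ess\,sup}(-I)$. Then
\begin{equation}\label{e:sub}
\ell(d+d',I+I')\le\ell(d,I)+\ell(d',I')\qquad(d,d'\ge0).
\end{equation}
This is H\"older's inequality if $d,d'>0$, and it is immediate otherwise.

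Let $\delta'$ be a $[0,1]$-valued function of $\zeta$ with mean $p\in(0,\frac12]$. We claim that some $u\in\Pi$ satisfies
\begin{equation}\label{e:layer}
\sE\,\ell(\delta',I^u_T)\le Cp\min\big\{\sqrt{\Lambda\log(1/p)},\ \Lambda\big\}.
\end{equation}
Put $\varrho=\sqrt{\log(1/p)/\Lambda}$, and let $\varrho_0>0$ be a small constant depending only on the financial parameters. If $\varrho>\varrho_0$, take $u=0$. Then $\ell(d,0)=dH\le Cd\Lambda$, which gives \eqref{e:layer}.

If $\varrho\le\varrho_0$, take $u=p\,\mathcal E(\varrho G)\,u^\circ$. Its gain $\frac p\varrho(\mathcal E(\varrho G)-1)$ is bounded below. By \eqref{e:CS} and Lemma \ref{l:exp} under $\PP$, we have $\sup_t\E e^{2\varrho G_t}<\infty$, so $u\in\Pi$. For $d\in[0,1]$ and real $y$,
\[
d\,y-\frac p\varrho e^{\varrho y}\le\frac d\varrho\Big(\log\frac1p-1\Big).
\]
With $y=G_T-\frac\varrho2\langle G\rangle_T$, this yields
\[
\ell(d,I^u_T)\le\frac p\varrho+\frac d\varrho\Big(\log\frac1p-1\Big)+d\log\EQ e^{\varrho\langle G\rangle_T/2}.
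\]
The last logarithm is at most $C\varrho\Lambda$ by Lemma \ref{l:exp}. Averaging over $d=\delta'$ gives the bound $\frac p\varrho\log\frac1p+Cp\varrho\Lambda$, which proves \eqref{e:layer}.

\medskip
\emph{Step 5. Upper bound in general.} Take an integer $m$ with $\bar p(m-1)\le\frac12$. Write
\[
\delta=\min(\delta,m)+\sum_{j\ge m}\min\{(\delta-j)^+,1\},
\]
and let $\varpi_j\le\bar p(j)$ be the mean of the $j$th summand. Apply Step 3 to $\min(\delta,m)$, whose constant \eqref{e:M} is finite and at most $\M$. Apply Step 4 to each summand with $\varpi_j>0$. Since $\varpi_j\to0$, only finitely many of these strategies are nonzero for a given $\Lambda$, so their sum is admissible. By \eqref{e:sub} and the linearity of $\ell(\cdot,0)$,
\[
\limsup\frac{R^*}{\Lambda}\le C\sum_{j\ge m}\varpi_j,\qquad
\limsup\frac{R^*}{\sqrt\Lambda}\le\M+C\sum_{j\ge m}\varpi_j\sqrt{\log(1/\varpi_j)},
\]
with $C$ independent of $m$. The first sum equals $\sE(\delta-m)^+$, which tends to $0$. On $(0,\frac12]$, the function $p\sqrt{\log(1/p)}$ is increasing and at most $C\phi(\Phi^{-1}(p))$. The second sum is therefore at most $C\int_{m-1}^\infty\phi(\Phi^{-1}(\bar p(x)))\,dx$, which tends to $0$ if $\M<\infty$. Together with Step 2, this proves the theorem.\qed

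\section{Proofs of Theorems \ref{t:finite} and \ref{t:density}}
Both proofs rest on the following lemma.

\begin{lemma}\label{l:key}
Fix $0<d_-<d_+$ and $\eps\in(0,\frac14)$. For large $\Lambda$, uniformly over convex $\psi$ with $d_-\le\psi'\le d_+$, the function $F$ in \eqref{e:F} is regular and $|F-\Psi|\le C$. Moreover, $\EQ Z_T^4\le\Lambda^C$ and
\begin{gather}
\hE\big[e^{|D_T|}1_{\{|D_T|>\Lambda^{-1/16}\}}\big]\le C/\Lambda,\label{e:Dsmall}\\
\sup_x\big|\hQ(Y_T\le x\sqrt{\Lambda_1})-\Phi(x)\big|\le C_\eps\Lambda^{-1/4+\eps}.\label{e:BE}
\end{gather}
\end{lemma}
\begin{proof}
\emph{Step 1. The form of $D$.} Write $w\in\mathcal O_p$ if $|\partial_s^i\partial_y^jw|\le C_{ij}(s+L)^{-p-i-j/2}$ for all $i,j\ge0$. Under multiplication, the indices $p$ add. Differentiating the heat kernel shows that $\mathsf P_{s+L}$ maps bounded functions into $\mathcal O_0$. Since $d_-\le\Psi_y\le d_+$ and $\chi_1,\chi_2$ are bounded, both $\Psi_y$ and $F-\Psi$ belong to $\mathcal O_0$. For large $\Lambda$, it follows that $F_y\ge d_-/2$, that $F$ is regular, and that $1/F_y\in\mathcal O_0$ and $\alpha\in\mathcal O_{1/2}$. The heat equation gives
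\[
F_s-\tfrac12F_{yy}=\chi_1\Psi_{yyy}+\chi_2\frac{\Psi_{yy}^2}{2\Psi_y}.
\]
The functions
\[
F_{sy}-\tfrac12\Psi_{yyy},\qquad\alpha F_s-\frac{\Psi_{yy}^2}{4\Psi_y},\qquad F_{ss},\qquad\alpha^2F_{yy},\qquad\alpha F_{sy}
\]
all belong to $\mathcal O_{3/2}$. Put $\tau_t=\lambda^2(T-t)+L\le\Sigma_t+L$. Then \eqref{e:D} becomes
\[
dD=h_1\big(\tfrac12d\langle G,N\rangle-\chi_1d\langle G\rangle\big)
+h_2\big(\tfrac14d\langle N^\perp\rangle-\chi_2d\langle G\rangle\big)+O(\tau^{-3/2})V\,dt,
\]
where $h_1=\Psi_{yyy}/F_y$ and $h_2=\Psi_{yy}^2/(2\Psi_yF_y)$ belong to $\mathcal O_1$.

The two brackets have densities
\[
(\tfrac12\rho\sigma A\beta-\chi_1\beta^2)V-\chi_1\lambda^2,\qquad
(\tfrac14\bar\rho^2\sigma^2A^2-\chi_2\beta^2)V-\chi_2\lambda^2.
\]
By the choice of $\chi_1$ and $\chi_2$, both vanish at $(A,\beta,V)=(\bar A,\bar\beta,\bar v)$. In view of \eqref{e:coef}, there are $h\in\mathcal O_1$ and a bounded deterministic $e\ge0$ with $\int_0^Te\,dt\le C$ such that
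\begin{equation}\label{e:Dform}
dD=h\,(V-\bar v)\,dt+O\big(\tau^{-3/2}+e(t)\tau^{-1}\big)V\,dt.
\end{equation}
We shall use the bounds
\begin{equation}\label{e:tau}
\int_0^T(1+\lambda^2)\tau^{-1}dt\le C\log\Lambda,\qquad
\int_0^T(1+\lambda^2)\tau^{-p}dt\le C_pL^{1-p}\quad(p>1).
\end{equation}

\emph{Step 2. Exponential moments.} By \eqref{e:Dform}, $|D_T|+\int_0^T\alpha^2d\langle N^\perp\rangle\le C\int_0^T(1+V)\tau^{-1}dt$. Since $\tau\ge L\to\infty$, Lemma \ref{l:exp} applies for large $\Lambda$. With \eqref{e:CS} and \eqref{e:tau}, it gives
\begin{equation}\label{e:poly}
\EQ Z_T^4+\EQ e^{4|D_T|}\le\Lambda^C.
\end{equation}

\emph{Step 3. Polynomial moments.} Let $\|\cdot\|_m$ be the $L^m(\Q)$ norm, $m\ge2$. Lemma \ref{l:exp} gives $\sup_t\|V_t\|_m\le C_m$. The remainder in \eqref{e:Dform} thus contributes at most $C_mL^{-1/2}$ to $\|D_T\|_m$. For the main term, write $h_t=h(\Sigma_t,Y_t)$. By \eqref{e:VQ} and integration by parts,
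\[
\bar k\int_0^Th(V-\bar v)\,dt=\int_0^Th\sigma\sqrt V\,dB^2+\int_0^Th(\bar k-k)V\,dt-[hV]_0^T+\int_0^TV\,dh+\langle h,V\rangle_T.
\]
By It\^o's formula, the drift of $h_t$ is $O(\tau^{-2})(\lambda^2+V)$ and its quadratic variation has density $O(\tau^{-3})(\lambda^2+V)$. Its covariation with $V$ has density $O(\tau^{-3/2})V$, because $B^0$ does not drive $V$. By \eqref{e:tau} and the Minkowski and Burkholder--Davis--Gundy inequalities, each of the five terms has norm at most $C_mL^{-1/2}$. The same inequalities apply to $\log Z_T$ and to $\langle G\rangle_T-\Lambda_1=N_T-L$. We obtain
\[
\|D_T\|_m\le C_m\Lambda^{-1/8},\qquad\|\log Z_T\|_m\le C_m\log\Lambda,\qquad
\|\langle G\rangle_T-\Lambda_1\|_m\le C_m\sqrt\Lambda.
\]

\emph{Step 4. Passage to $\hQ$.} Let
\[
\mathcal B=\{|D_T|>\Lambda^{-1/16}\}\cup\{|\log Z_T|>\Lambda^{1/4}\}\cup\{|\langle G\rangle_T-\Lambda_1|>\Lambda^{1/2+\eps}\}.
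\]
By Step 3 and Markov's inequality, $\Q(\mathcal B)$ decays faster than every power of $\Lambda$. By \eqref{e:poly}, so does
\[
\hE[e^{|D_T|}1_{\mathcal B}]\le\|Z_T\|_4\,\|e^{|D_T|}\|_4\,\Q(\mathcal B)^{1/2}.
\]
This proves \eqref{e:Dsmall} and shows that $\hQ(\mathcal B)\le C_\eps/\Lambda$.

Under $\hQ$, $G$ is a continuous local martingale. Thus $G_T=\hat B_{\langle G\rangle_T}$ for a Brownian motion $\hat B$ on an extension of the space. By the reflection principle, the event
\[
\sup\big\{|\hat B_t-\hat B_{\Lambda_1}|:|t-\Lambda_1|\le\Lambda^{1/2+\eps}\big\}>\Lambda^{1/4+\eps}
\]
has probability at most $C\exp(-\Lambda^\eps/2)$. Outside this event and $\mathcal B$, the identity $Y_T=G_T-D_T-\log Z_T$ gives $|Y_T-\hat B_{\Lambda_1}|\le3\Lambda^{1/4+\eps}$. This proves \eqref{e:BE}.
\end{proof}

Since $\Psi\ge\psi$ by Jensen's inequality, the lemma also gives
\begin{equation}\label{e:cons}
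F(0,\cdot)\ge\psi-C,\qquad\hE\big[e^{|D_T|}-1\big]\to0.
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:finite}]
\emph{Step 1. A family of payoffs.} For $z$ in the cube $\mathcal C=\{z\in\mathbb R^{n-1}:\max_i|z_i-z_i^*|\le\Lambda^{-1/7}\}$, put $K_i=z_i\sqrt{\Lambda_1}$ and $c_i=\sum_{j<i}\Delta_jK_j$. Set $K_0=-\infty$ and $K_n=\infty$. For large $\Lambda$ the $K_i$ are increasing, and we use \eqref{e:F} with
\[
\psi(y)=\delta_1y+\sum_{i<n}\Delta_i(y-K_i)^+=\max_{i\le n}(\delta_iy-c_i).
\]
The objects $F,Y,D,Z,\hQ$ now depend on $z$, and $z=z^*$ gives the strategy $u^*$. All estimates below are uniform on $\mathcal C$.

Let $\mathcal N=\{y:\min_{1\le i<n}|y-K_i|\le L\}$. By \eqref{e:BE} with $\eps=1/12$, we have $\hQ(Y_T\in\mathcal N)\le C\Lambda^{-1/6}$. Everywhere, $|F(0,\cdot)-\psi|\le C\sqrt L=C\Lambda^{1/8}$. If $y\notin\mathcal N$, then $\psi$ is affine within distance $L$ of $y$, while the kernel of $\mathsf P_L$ has standard deviation $\sqrt L$. Normal tail bounds show that $\Psi(0,\cdot)-\psi$, $L\Psi_{yyy}(0,\cdot)$ and $\Theta(0,\cdot)$ tend to $0$ uniformly outside $\mathcal N$. Since $1/8<1/6$, it follows that
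\begin{equation}\label{e:close}
\sup_{y\notin\mathcal N}|F(0,y)-\psi(y)|\to0,\qquad\hE|F(0,Y_T)-\psi(Y_T)|\to0.
\end{equation}

Define $\Xi(z)=F(\Sigma_0,0)+\sum_ip_ic_i+\sum_ip_i\delta_i\log p_i$. Direct calculation gives
\begin{align*}
\Xi(z)={}&\sqrt{\Lambda_1}\sum_{i<n}\Delta_i\big[\sE(\zeta-z_i)^++(1-\Phi(z_i^*))z_i\big]+\sum_ip_i\delta_i\log p_i\\
&+\chi_1\sum_{i<n}\Delta_iz_i\phi(z_i)+\chi_2\Theta(\Sigma_0,0).
\end{align*}
Each square bracket is convex in $z_i$ and has its minimum $\phi(z_i^*)$ at $z_i^*$. The quantity $\Theta(\Sigma_0,0)$ is a continuous function of $z$ alone, and at $z^*$ it equals $\sE[\delta\log\delta]-\sE\delta\log\sE\delta$. Also $\sqrt{\Lambda_1}-\sqrt\Lambda\to0$. Hence $\Xi(z^*)$ has the expansion on the right of \eqref{e:main}, and
\begin{equation}\label{e:Xi}
\inf_{z\in\mathcal C}\Xi(z)\ge\Xi(z^*)-o(1).
\end{equation}

\emph{Step 2. The loss of $u^*$.} Take $z=z^*$, and put $e_i(y)=\exp\{(\delta_iy-c_i-F(0,y))/\delta_i\}$. By \eqref{e:cons}, $e_i\le C$. Outside $\mathcal N$, the difference $\psi(y)-(\delta_iy-c_i)$ is zero on $(K_{i-1},K_i)$ and at least $L\min_j\Delta_j$ elsewhere. By \eqref{e:close}, $e_i-1_{(K_{i-1},K_i)}\to0$ uniformly outside $\mathcal N$. Now \eqref{e:BE} and \eqref{e:cons} give $\hE[e^{D_T}e_i(Y_T)]\to p_i$. By \eqref{e:ellF},
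\[
\ell(\delta_i,I^{u^*}_T)=F(\Sigma_0,0)+c_i+\delta_i\log p_i+o(1).
\]
Therefore $R(u^*)=\Xi(z^*)+o(1)$.

\emph{Step 3. Matching the probabilities exactly.} For $1\le i<n$, let $\omega_i(y)=\min\{1,(K_i+1-y)^+\}$ and
\[
P_i(z)=\hE\,\omega_i(Y_T)=\EQ[Z_T\,\omega_i(Y_T)].
\]
For fixed $T$ and $\lambda$, the coefficients of the equation for $Y$ are bounded and Lipschitz in $(y,z)$. Stopping when $V$ reaches a high level and applying Gronwall's inequality shows that $Y_T$ and $Z_T$ are continuous in $z$ in probability. Since $Z_T$ is bounded in $L^4(\Q)$ over $\mathcal C$, each $P_i$ is continuous.

By \eqref{e:BE}, $|P_i(z)-\Phi(z_i)|\le C\Lambda^{-1/6}$. For large $\Lambda$, the function $P_i-\Phi(z_i^*)$ is thus negative on the face $z_i=z_i^*-\Lambda^{-1/7}$ and positive on the opposite face. The Poincar\'e--Miranda theorem gives $z\in\mathcal C$ with $P_i(z)=\Phi(z_i^*)$ for all $i<n$. Fix this $z$. Set $\omega_0=0$, $\omega_n=1$ and $w_i=\omega_i-\omega_{i-1}$. Then $w_i\ge0$, $\sum_iw_i=1$ and $\hE w_i(Y_T)=p_i$.

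\emph{Step 4. The lower bound.} Let $u\in\Pi$. Apply \eqref{e:Jensen} with $d=\delta_i$ and $w=w_i(Y_T)$, and sum over $i$. Since $G_T-\log Z_T=Y_T+D_T$ and $\hE I^u_T\le0$,
\[
R(u)\ge\sum_ip_i\delta_i\log p_i+\sum_ip_ic_i+\hE\sum_iw_i(Y_T)(\delta_iY_T-c_i)-\delta_n\hE|D_T|.
\]
The last term tends to $0$ by \eqref{e:cons}. The function $\sum_iw_i(y)(\delta_iy-c_i)$ equals $\psi(y)$ outside $\mathcal N$ and differs from it by at most $\max_j\Delta_j$ everywhere. By \eqref{e:close}, its mean at $Y_T$ is $\hE F(0,Y_T)+o(1)$.

The strategy $u^F$ is bounded, and $\hE\int_0^TV\,dt<\infty$ because $Z_T\in L^2(\Q)$. Its gain is therefore a $\hQ$-martingale, so $\hE F(0,Y_T)=F(\Sigma_0,0)$. We conclude that $R(u)\ge\Xi(z)-o(1)$, with an error that does not depend on $u$. By \eqref{e:Xi} and Step 2,
\[
\Xi(z^*)-o(1)\le R^*\le R(u^*)=\Xi(z^*)+o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:density}]
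By assumption, $f\circ\Phi^{-1}$ is bi-Lipschitz on $(0,1)$. Thus $\|f-f_m\|_\infty\le C/m$, and \eqref{e:quant} gives
\[
\M-\sE[\zeta_mf(\zeta)]=\sE\big[(\zeta-\zeta_m)(f-f_m)(\zeta)\big]\le C\sqrt{\log m}/m^2.
\]
Taking $m=\lceil\Lambda^{1/4}\rceil$ in \eqref{e:lower} yields
\[
R^*\ge\M\sqrt\Lambda-\tfrac14\sE\delta\log\Lambda-C\sqrt{\log\Lambda}.
\]

For the upper bound, take $\psi(y)=\sqrt{\Lambda_1}\,\psi_0(y/\sqrt{\Lambda_1})$, which gives the strategy $u^*$. For each $z\in\mathbb R$,
\[
\psi(y)=f(z)y-\sqrt{\Lambda_1}\,c(z)+\vartheta_z(y),\qquad
\vartheta_z(y)=\sqrt{\Lambda_1}\int_z^{y/\sqrt{\Lambda_1}}\big(f(x)-f(z)\big)dx\ge0.
\]
By \eqref{e:ellF}, \eqref{e:tangent}, \eqref{e:cons} and $|F-\Psi|\le C$,
\[
R(u^*)\le\M\sqrt{\Lambda_1}+C+\sE\big[f(\zeta)\log\Upsilon(\zeta)\big],\qquad
\Upsilon(z)=\hE\,e^{D_T-\vartheta_z(Y_T)/f(z)}\le C.
\]
Fix $z$ and $\eps\in(0,\frac14)$. The difference quotients of $f$ near $z$ are bounded away from zero, and $\vartheta_z$ is convex. Hence there is $\iota_z>0$ such that, for large $\Lambda$, $\vartheta_z(y)\ge\iota_z\Lambda^{2\eps}$ whenever $|y-z\sqrt{\Lambda_1}|\ge\Lambda^{1/4+\eps}$. By \eqref{e:Dsmall} and \eqref{e:BE}, $\Upsilon(z)\le C_\eps\Lambda^{-1/4+\eps}$ for large $\Lambda$. Since $\eps$ is arbitrary, $\limsup\log\Upsilon(z)/\log\Lambda\le-\frac14$ for every $z$. The bound $\Upsilon\le C$ allows us to apply Fatou's lemma to the upper limit, which gives
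\[
\limsup\frac{R(u^*)-\M\sqrt\Lambda}{\log\Lambda}\le-\frac14\,\sE\delta.
\]
Since $R^*\le R(u^*)$, both assertions follow.
\end{proof}

\end{document}
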